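# Gradient-free Sampling under Log-normal Noise: Well-conditioned Targets Need Total Precision $d^{1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of sampling grows with dimension when the target density is available only through noisy estimates. We use the cost model in which pseudo-marginal MCMC is usually tuned: evaluating the log density with an independent Gaussian error of variance $1/p$ costs $p$, and the sampler chooses $p$. For strongly log-concave targets on $\mathbb R^d$ with known mode and fixed condition number $\kappa\ge2$, the least worst-case cost of one sample, at fixed total variation accuracy, is $d^{1/4+o(1)}$. The best earlier guarantee known to us is linear in $d$. Our sampler takes polynomially many very noisy evaluations, smooths them with Gaussian kernels, and uses the estimation noise to drive its own dynamics. The lower bound holds for every adaptive algorithm in this model.

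## 1 Introduction

Many Bayesian posteriors can be estimated by simulation but cannot be evaluated or differentiated. Simulation then dominates the cost of inference. Pseudo-marginal MCMC [2] handles such targets, usually with a random walk proposal. It takes order $d$ steps per effective sample, each with enough simulations to bring the variance of the log density estimate down to a constant [4, 5].

Kernel Hamiltonian Monte Carlo (KMC) [1] and Hamiltonian ABC [3] try to escape this behaviour. The first fits a kernel surrogate and spends its simulations on an accept/reject step. The second spends them on finite differences. Both aim at the efficiency of Hamiltonian Monte Carlo, whose cost on product targets grows as $d^{1/4}$ [6], and [1] leaves the trade-off between them open. Behind it lies a basic question: how much simulation does a gradient-free sampler need in dimension $d$, once all of its learning is paid for?

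We answer this question for well-conditioned log-concave targets, fixed accuracy, and Gaussian errors of known variance in the log density. The necessary and sufficient *total precision*, meaning the sum of the inverse variances of all evaluations, is $d^{1/4+o(1)}$.

Our sampler uses both kinds of expenditure. Smoothed finite differences drive a basic Markov chain. The bias of this chain is split into a part that can be amplified and measured by further differences, and a remainder that can be corrected with a few function values. The sampler is approximate and has no Metropolis step. The lower bound hides a linear tilt behind a random function drawn with the Gaussian kernel.

## 2 Background and Previous Work

Let $\mathcal U_\kappa$ be the set of $U\in C^2(\mathbb R^d)$ with $I\preceq\nabla^2U\preceq\kappa I$ and $\nabla U(0)=0$, and let $\pi\propto e^{-U}$. A *sampler* adaptively chooses points $x_i$ and precisions $p_i>0$, observes
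$$U(x_i)+\xi_i/\sqrt{p_i},\qquad \xi_i\sim\mathcal N(0,1)\text{ independent},$$
and outputs a point. Equivalently, it observes unbiased log-normal estimates of $e^{-U(x_i)}$. The number of evaluations is bounded, but the bound is arbitrary. The sampler has *budget* $B$ if $\sum_ip_i\le B$ on every run. Its *error* is the supremum over $\mathcal U_\kappa$ of the total variation distance between its output law and $\pi$.

**Theorem 1.** *Fix $\kappa\ge2$.*

*(i) For each $\delta>0$ and all large $d$, there is a sampler with budget $d^{1/4+\delta}$ whose error tends to $0$ as $d\to\infty$. It uses at most $d^{12}$ evaluations and polynomially many arithmetic operations.*

*(ii) There is $c>0$ such that every sequence of samplers with budget $c\,d^{1/4}/\log^2d$ has error tending to $1$.*

Suppose instead that every evaluation has variance $\sigma^2$. Precision $p$ is then obtained by averaging $\lceil\sigma^2p\rceil$ evaluations and adding noise. So for fixed error in $(0,1)$ and large $d$, the optimal number $Q$ of evaluations satisfies
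$$c\,\sigma^2d^{1/4}/\log^2d\ \le\ Q\ \le\ \sigma^2d^{1/4+\delta}+d^{12}.$$
The exponents match when $\sigma^2\ge d^{12}$. We have not optimised the additive term.

**Noisy evaluations.** The Gaussian noise model, with cost proportional to precision, is that of [4, 5]. Chen, Chewi, Daskalakis and Rakhlin [7] give a sampler that uses $\tilde O(\kappa d\max\{\sigma^2,1\})$ noisy evaluations, and remark that sublinear dependence on $d$ is not expected. Their result covers more general noise and high accuracy. Theorem 1 shows that in our setting the coefficient of $\sigma^2$ is far below $d$.

**Exact gradients.** With exact gradients, $d^{o(1)}$ queries suffice [9], and superlogarithmic lower bounds are proved in [10, 11]. We borrow from [10, 11] the use of a Gaussian field as a gate. Smoothed Picard HMC [8] contains a smoothing bias estimate related to (4) below, and the passage from Wasserstein to total variation accuracy that we use in Appendix C. Absorbing gradient noise into the noise of a sampler appears in [15] and [9].

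**The proximal sampler.** An *exact step* of size $\eta$ from $x$ draws $Y\sim\mathcal N(x,\eta I)$, and then draws $F^*(x)$ from the density proportional to $\exp(-U(z)-|z-Y|^2/2\eta)$. It preserves $\pi$ and contracts $W_2$ by the factor $1/(1+\eta)$ [12, 13].

**Standard inequalities.** Write $\|\cdot\|_p$ for the $L^p$ norm of a random vector and $\gamma=\mathcal N(0,I)$. If $\nu$ is $\alpha$-strongly log-concave, the Talagrand and log-Sobolev inequalities [19] give
$$\tfrac\alpha2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\tfrac1{2\alpha}\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2.\tag{1}$$
A centred $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\langle u,f\rangle}\le e^{\ell^2|u|^2/2}$. For scalar $f$, Pisier's inequality [20] states that $\|f-\mathbb Ef\|_p\le C_p\|\nabla f\|_p$.

## 3 Kernel Induced Proximal Dynamics

For the upper bound we relax $\nabla U(0)=0$ to $|\nabla U(0)|\le4\kappa\sqrt d$, and call such potentials *admissible*.

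**Smoothed calls.** Let $U_t(x)=\mathbb EU(x+\sqrt tZ)$ with $Z\sim\gamma$. A *gradient call* and a *value call* of cost $p$ return, respectively,
$$\nabla U_t(x)+\mathcal N\big(0,I/(tp)\big)\qquad\text{and}\qquad U_t(x)+\mathcal N(0,1/p).$$
Appendix C simulates both from evaluations of total precision $p$, using Gaussian finite differences [14].

**Parameters.** Fix an integer $k\ge2$. Implicit constants may depend on $\kappa$, $k$ and the order of a moment. Put
$$q=\lceil d^{1/(8k)}\rceil,\qquad\eta=q^{-2k-1},\qquad\rho=\sqrt{\eta d},\qquad\Delta=\eta q^{-8k},$$
$$t_j=\eta q^{-j},\qquad n_j=q^j,\qquad h_j=\eta n_j.$$
For $0\le j<k$,
$$\eta^2\sqrt d\lesssim q^{-2},\qquad\sqrt{h_j}\,t_j\rho\lesssim q^{-2},\qquad t_k\rho\lesssim q^{-1},\qquad\eta^2\rho\le h_j\eta\rho\lesssim q^{-1}.\tag{2}$$

**The base step.** Given $x$, let $v=\nabla U_\eta(x)$. With independent standard Gaussian *inputs* $\zeta,\zeta',G_t$, set
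$$\begin{aligned}M_\eta&=x-\eta v+\sqrt{\eta/2}\,(\zeta+\zeta'),\\ M_{t-\Delta}&=M_t-\Delta\big(\nabla U_t(M_t)-v\big)+\sqrt\Delta\,G_t,\qquad t=\eta,\eta-\Delta,\dots,\Delta,\end{aligned}\tag{3}$$
and return $F(x)=M_0$. A similar gradient shift of the auxiliary variable is used in [16].

The sampler can run (3) without ever learning $v$. In the first line it draws $\zeta$ itself, and $\zeta'$ is the noise of a gradient call of cost $2$. In the second line it chooses $\tau\ge1$ and makes two fresh gradient calls, of costs $2\tau\Delta/t$ and $2\tau\Delta/\eta$. Their noise supplies a share $1/\tau$ of the variance of $G_t$, and the sampler draws the rest. A base step costs $O(\tau\log d)$. We take $\tau=1$ unless stated otherwise.

**Its bias.** Let $g_t(x)=\mathbb E\nabla U_t(M_t)$. Let $T$ be uniform on $\{\Delta,2\Delta,\dots,\eta\}$, and let $T_j$ be $T$ clipped to $[t_{j+1},t_j]$. The bias at *level* $j$ is
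$$b_j(x)=\mathbb E\big[g_{t_{j+1}}(x)-g_{T_j}(x)\big].$$
The following is proved in Appendix A.

**Proposition 2.** *Let $U$ be admissible. Each $b_j$ is $O(1)$-Lipschitz. The exact step can be driven by the inputs of the base step, with the $G_t$ interpolated to a Brownian path, so that for $|x|\le\sqrt d$,*
$$\|F(x)-F^*(x)\|_2\lesssim\eta^2\rho,\qquad\Big|\mathbb EF(x)-\mathbb EF^*(x)-\eta\sum_{j<k}b_j(x)\Big|\lesssim\frac\eta q,\qquad|b_j(x)|\lesssim t_j\rho.$$
*For general $x$, these bounds hold with an extra factor $1+|x|/\sqrt d$.*

Over $1/\eta$ steps the centred errors add up to $O(\eta^2\sqrt d)$, which is small. The bound on the accumulated bias is about $d^{1/8}$, so the bias must be corrected.

## 4 Two Efficient Estimators for the Bias

Correcting $b_j$ by direct gradient calls would cost $1/t_{j+1}$ per unit time, about $d^{3/8}$ at the last level. We instead construct two cheap random vectors that are nearly standard Gaussian and whose means carry the correction.

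### 4.1 Amplified Displacements

Fix $j<k$, and write
$$t=t_{j+1},\quad h=h_j,\quad\Lambda=q^{j/2},\quad\tau=q^{j+2},\quad m=24k,\quad a=2\sqrt k.$$
A *probe* from $x$ is the following run, made with fresh inputs.

1. Draw $T_j$, and draw $N$ uniformly from $\{n_j,\dots,2n_j-1\}$.
2. Take $N$ base steps, reaching $x_N$. Let $Z\sim\gamma$ be $n_j^{-1/2}$ times the sum of the first $n_j$ inputs $\zeta$.
3. Run one more base step down to time $T_j$. Continue it to time $t$, with the calls now supplying only a share $1/\tau$ of the noise.

The last segment has the form
$$M_t=M_{T_j}+\sqrt{1-1/\tau}\,\Gamma+\tau^{-1/2}\Gamma'-D,\qquad D=\Delta\sum_{t<s\le T_j}\big(\nabla U_s(M_s)-v\big).$$
Given the earlier part of the run, $\Gamma$ and $\Gamma'$ are independent $\mathcal N(0,(T_j-t)I)$ vectors. The sampler drew $\Gamma$, so it also knows $\tau^{-1/2}\Gamma'-D$. For $0\le\lambda\le\sqrt\tau$ it can therefore compute
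$$P_\lambda=\Xi_\lambda-\lambda D,\qquad\text{where}\quad\Xi_\lambda=M_{T_j}+\sqrt{1-\lambda^2/\tau}\,\Gamma+\lambda\tau^{-1/2}\Gamma'.$$
All $\Xi_\lambda$ have the same conditional law, and the unknown drift is amplified by $\lambda$. Since $P_1=M_t$ and $P_0=M_{T_j}+\Gamma$,
$$\beta_j(x):=\mathbb Eb_j(x_N)=\mathbb E\big[\nabla U_t(P_1)-\nabla U_t(P_0)\big].$$

Let $c_0,\dots,c_m$ be the Lagrange weights for which $f(1)=\sum_ic_if(i\Lambda)$ for all polynomials $f$ of degree at most $m$. Split $\delta_1-\delta_0=\omega_1+\omega_2$, where
$$\omega_1=\sum_ic_i\delta_{i\Lambda}-\delta_0,\qquad\omega_2=\delta_1-\sum_ic_i\delta_{i\Lambda}.$$
Each $c_i$ is a fixed polynomial in $1/\Lambda$ with constant term $\mathbf 1_{i=0}$. Hence $\omega_1$ has mass zero and total variation $O(1/\Lambda)$. The measure $\omega_2$ annihilates polynomials of degree at most $m$, and
$$\int(1+\lambda)\,d|\omega_2|\lesssim1,\qquad\int\lambda^2\,d|\omega_2|\lesssim\Lambda.$$

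### 4.2 The Gradient Estimator

From one probe, form
$$K_1=-a\sqrt h\int\nabla U_t(P_\lambda)\,d\omega_1+\mathcal N(0,I).$$
Gradient calls of cost $O(h/(\Lambda^2t))=O(q^{j+1})$ give noise of variance at most one per coordinate. The sampler adds the rest.

### 4.3 The Value Estimator

From an independent probe, estimate
$$\Psi=\int U_t(P_\lambda)\,d\omega_2$$
by value calls of cost $q^2$ each, obtaining $\hat\Psi$. Repeat with the same $(N,T_j)$ and fresh inputs, obtaining $\hat\Psi'$. Let $u$ be $a\sqrt2(\hat\Psi'-\hat\Psi)$ clipped to $[-1,1]$. With $Z$ taken from the probe that gave $\hat\Psi$, put
$$K_2=\pm Z\quad\text{with probabilities }(1\pm u)/2.$$
This sign choice is the mechanism of the Barker proposal [17]. It works here because extrapolation removes almost all the fluctuation of $\Psi$. The following is proved in Appendix B.

**Proposition 3.** *For admissible $U$ and $|x|=O(\sqrt d)$, the independent vectors $K_1,K_2$ cost $O(q^{j+2}\log d)$ and satisfy*
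$$W_2(K_1,\gamma)+W_2(K_2,\gamma)\lesssim1/q,\qquad\big|\mathbb E(K_1+K_2)+a\sqrt h\,\beta_j(x)\big|\lesssim\sqrt h/q.$$

## 5 The Corrected Sampler

We feed $K_1$ and $K_2$ into the base chain in place of its own noise. Level $j$ is refreshed once in every *window* of $n_j$ steps. Let $\Pi$ denote projection onto the ball of radius $R$.

> **Algorithm 1: One block.** Input $x_0$. For $i=0,\dots,1/\eta-1$:
>
> 1. For each $j<k$ such that $n_j$ divides $i$, compute $K_1,K_2$ at level $j$ from $\Pi x_i$.
> 2. For each new vector $K$, draw independent $H_1,\dots,H_{n_j}\sim\gamma$, with average $\bar H$. Store the list $K/\sqrt{n_j}+H_l-\bar H$, $\ 1\le l\le n_j$.
> 3. Let $\zeta$ be $(2k)^{-1/2}$ times the sum of the next entries of the $2k$ current lists.
> 4. Obtain $x_{i+1}$ from $x_i$ by a base step with this $\zeta$.

**Proposition 4.** *Let $U$ be admissible and $|x_0|\le R_0=O(\sqrt d)$. For a suitable $R=O(\sqrt d)$, a block costs $O(q^{2k+3}\log d)$. Its output is within $O(1/q)$ in $W_2$ of the result of $1/\eta$ exact steps from $x_0$.*

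Appendix C proves this and shows that $O(\log^2d)$ blocks give vanishing total variation error. The resulting budget is $O(d^{1/4+3/(8k)}\log^3d)$. Taking $k$ large gives Theorem 1(i).

## 6 A Lower Bound for All Samplers

Put $L=\log d$, $V=\sqrt d$ and $A=d^{1/4}/L$. Let $f$ be a centred Gaussian field with covariance
$$\mathbb Ef(x)f(y)=V\exp(-A|x-y|^2/d),$$
and independently let $w\sim\mathcal N(0,AI/d)$. Fix three smooth functions:

- $\theta$ takes values in $[0,1]$, equals $1$ on $[1/2,2]$, and vanishes outside $[1/4,3]$;
- $\varphi$ takes values in $[0,1]$, equals $1$ on $(-\infty,-1/4]$, and vanishes on $[-1/8,\infty)$;
- $\chi$ is bounded, equals the identity on $[-3,3]$, and has $|\chi'|\le1$ and $|\chi''|\le1/10$.

Define $r(x)=\theta(|x|/\sqrt d)f(x)$, $\ \psi(x)=A\chi(\langle w,x\rangle/A)$, and
$$U(x)=\tfrac34|x|^2+r(x)+\varphi\big(r(x)/V\big)\psi(x).$$
Let $E_w=\{x:|x|\le3\sqrt d,\ |\langle w,x\rangle|\ge A/10\}$.

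**Proposition 5.** *With probability $1-o(1)$, both $U\in\mathcal U_2$ and $\pi(E_w)\ge1-2e^{-A/10}$.*

**Proposition 6.** *There is $c>0$ such that, averaged over $(f,w)$, any sampler with budget $cA/L$ outputs a point of $E_w$ with probability $o(1)$.*

Together these give Theorem 1(ii). The idea, made precise in Appendix D, is that $w$ is visible only where $r$ is unusually low. A sampler with a small budget can find only a few such regions. Each region is small, and so reveals little about $w$.

## 7 Discussion

For well-conditioned log-concave targets under log-normal noise of known variance, the optimal total precision at fixed accuracy has dimension exponent $1/4$. The linear cost of the tuned pseudo-marginal random walk is therefore avoidable in this model, while a polynomial cost is not.

The sampler has large constants, and we do not claim that it is practical. We have not determined the optimal additive term at fixed $\sigma$, nor the dependence on $\kappa$ and on the accuracy. The upper bound does not cover noise whose variance depends on the state in an unknown way. It is also open whether the exponent can be attained by a chain that, like KMC, has the target as its exact limit.

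# Appendix

## A The Base Step

Consider a run of $O(s/\eta)$ base steps from $x$, where $\eta\le s\le1$. Every point of the run is the sum of three terms: $x$; a linear function of the inputs, of operator norm $O(\sqrt s)$; and a combination of $\kappa$-Lipschitz gradients at earlier points, of total absolute weight $O(s)$. Gronwall's inequality gives two facts.

- **(S1)** Each point has $L^p$ norm $O(\sqrt d+|x|)$. Within one step from $x$, we have $\|M_t-x\|_p\lesssim\rho+\eta|x|$.
- **(S2)** The Jacobian of each point in $x$ is $I+O(s)$. Its Jacobian in the inputs is that of the linear term plus $O(s^{3/2})$. Both errors are in operator norm.

**Proof of Proposition 2.** The Lipschitz claim follows from (S2). We take $|x|\le\sqrt d$. In general one replaces $\rho$ by $\rho+\eta|x|$. By (S1) and the bound $|\nabla U_t-\nabla U|\le\kappa\sqrt{td}$,
$$\|\nabla U(M_t)-v\|_p+\|\nabla U_t(M_t)-v\|_p\lesssim\rho.$$

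Let $\Phi_t=-\log(e^{-U}*\mathcal N(0,tI))$. Then $0\preceq\nabla^2\Phi_t\preceq\kappa I$, and $\nabla\Phi_t(y)$ is the mean of $\nabla U$ under the density proportional to $\exp(-U(z)-|z-y|^2/2t)$.

For $y=\mu+tv$, this density is proportional to $\exp(-U(z)+\langle v,z\rangle-|z-\mu|^2/2t)$, which is $1/t$-strongly log-concave. Comparing it with $\mathcal N(\mu,tI)$ by (1) gives
$$|\nabla\Phi_t(\mu+tv)-\nabla U_t(\mu)|\le\kappa t\big(|\nabla U(\mu)-v|+\kappa\sqrt{td}\big).\tag{4}$$

Realise the exact step by the time-reversed heat flow. It starts from $X_\eta=x+\sqrt{\eta/2}(\zeta+\zeta')$, has drift $-\nabla\Phi_t(X_t)$ and unit diffusion as $t$ decreases, and ends at $X_0=F^*(x)$. The process
$$\nabla\Phi_t(X_t)=\mathbb E[\nabla U(X_0)\mid X_t]$$
is a martingale with diffusion coefficient $\nabla^2\Phi_t$. Its mean $g^*$ is therefore constant, and it moves by $O(\sqrt{\Delta d})$ in $L^2$ over a grid interval.

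The process $X_t-tv$ starts at $M_\eta$ and has drift $-(\nabla\Phi_t(X_t)-v)$. Comparing it with (3), using (4) and Gronwall's inequality, gives
$$\max_t\|X_t-tv-M_t\|_2\lesssim\eta\big(\eta\rho+\sqrt{\Delta d}\big)\lesssim\eta^2\rho.$$
This proves the first bound. With (4) it also gives $|g^*-g_t|\lesssim\eta^2\rho+t\rho$.

Next, $\mathbb EF^*(x)=x-\eta g^*$ and $\mathbb EF(x)=x-\eta\,\mathbb Eg_T$. The sum $\sum_jb_j$ telescopes to $\mathbb E[g_{T\wedge t_k}-g_T]$. Hence the second quantity in the proposition equals $\eta|g^*-\mathbb Eg_{T\wedge t_k}|$, which is $O(\eta/q)$ by (2).

Finally, the drift $D$ accumulated between times $T_j$ and $t_{j+1}$ satisfies
$$\|D\|_p\lesssim t_j\rho.\tag{5}$$
Given $T_j$, the mean of $\nabla U_{t_{j+1}}(M_{t_{j+1}}+D)$ is $g_{T_j}$. Thus $|b_j|\le\kappa\,\mathbb E|D|$. ∎

## B The Two Estimators

All bounds in this section hold conditionally on $(N,T_j)$, uniformly in their values. By (S1), the bound (5) holds in a probe.

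**Lemma 7.** *Let $\Psi_0=\int U_t(\Xi_\lambda)\,d\omega_2$ and $\Theta=\int\lambda\nabla U_t(\Xi_\lambda)\,d\omega_2$. Then $\|\Psi_0\|_2+\|\Theta\|_2\lesssim q^{-4k}$.*

*Proof.* Condition on $M_{T_j}$. Let $f$ be $U-U(0)$ or $\nabla U$, and let $f_t$ be its Gaussian smoothing. Let $\alpha_n$ be the squared norm of the $n$th Hermite component of $z\mapsto f(M_{T_j}+\sqrt{T_j}z)$. With $s=\lambda/\sqrt\tau$ and $s'=\lambda'/\sqrt\tau$, Mehler's formula gives
$$\mathbb E\langle f_t(\Xi_\lambda),f_t(\Xi_{\lambda'})\rangle=\sum_n\alpha_n(1-t/T_j)^n\Big(\sqrt{1-s^2}\sqrt{1-s'^2}+ss'\Big)^n.$$
We have $1-t/T_j\le1-1/q$. For complex $|s|,|s'|\le1/(2\sqrt q)$, the last bracket has modulus at most $1+1/(2q)$. So the series is analytic in this bidisc and bounded there by $\sum_n\alpha_n$.

Both $\omega_2$ and $\lambda\omega_2$ have bounded total variation, are supported on $s\le m/q$, and annihilate polynomials of degree below $m$. Integrate the Taylor series in $(s,s')$ against the product of either measure with itself. By Cauchy's estimates, the result is at most a constant times
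$$\sum_n\alpha_n\sum_{i,i'\ge m}(2m/\sqrt q)^{i+i'}\lesssim q^{-m}\sum_n\alpha_n.$$
By (S1), $\mathbb E\sum_n\alpha_n\lesssim d^2\le q^{16k}$. Since $m=24k$, the lemma follows. ∎

**Proof of Proposition 3.** Each of the three probes costs $O((n_j+\tau)\log d)$, and the remaining calls cost $O(q^{j+1}+q^2)$.

*The law of $K_1$.* Replacing $P_\lambda$ by $\Xi_\lambda$ changes $K_1$ in $L^2$ by $O(\sqrt h\|D\|_2)=O(q^{-2})$, by (5) and (2). Given $M_{T_j}$, the vector
$$J=-a\sqrt h\int\nabla U_t(\Xi_\lambda)\,d\omega_1$$
is centred, because $\omega_1$ has mass zero. It is an $\ell$-Lipschitz function of standard Gaussians, with $\ell\lesssim\sqrt{ht_j}=\eta$.

Let $J'$ be a conditionally independent copy of $J$, and let $H\sim\gamma$ be independent of both. Applying Gaussian concentration twice,
$$1+\chi^2(J+H\,\|\,\gamma)=\mathbb Ee^{\langle J,J'\rangle}\le\mathbb Ee^{\ell^2|J|^2/2}=\mathbb Ee^{\ell\langle J,H\rangle}\le(1-\ell^4)^{-d/2}.$$
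By (1) and (2), $W_2(K_1,\gamma)\lesssim q^{-2}$.

*Concentration of $\Psi$.* Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_1=\int[U_t(P_\lambda)-U_t(\Xi_\lambda)]\,d\omega_2$. With $\partial$ denoting the Jacobian in the Gaussian inputs,
$$\nabla\Psi_1=\int(\partial\Xi_\lambda)^\top\big[\nabla U_t(P_\lambda)-\nabla U_t(\Xi_\lambda)\big]\,d\omega_2-(\partial D)^\top\big[\Theta+O(\Lambda|D|)\big].\tag{6}$$
By (S2), $\partial\Xi_\lambda=O(\sqrt h)$ and $\partial D=O(t_j\sqrt h)$. Since $\int\lambda\,d\omega_2=0$, we have $|\Theta|\lesssim|\Gamma|+|\Gamma'|$, and so $\|\Theta\|_p\lesssim\rho$. Also $\Lambda t_j\le1$. Hence for every fixed $p$,
$$\|\nabla\Psi_1\|_p\lesssim\sqrt h\,t_j\rho\lesssim q^{-2}.$$

Write the unclipped variable as $a\sqrt2(\hat\Psi'-\hat\Psi)=u_0+u_1$, where $u_0$ collects the two copies of $\Psi_0$. Lemma 7 gives $\|u_0\|_2\lesssim q^{-4k}$. Pisier's inequality and the precision of the value calls give $\|u_1\|_p\lesssim1/q$. Therefore $\|u\|_2\lesssim1/q$. Taking $p=8k$,
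$$\|u-u_1\|_2\le\|u_0\|_2+\|u_1\mathbf 1_{|u_1|>1}\|_2\lesssim q^{-4k}\le\sqrt h/q.\tag{7}$$

*The law of $K_2$.* Put $\bar u(z)=\mathbb E[u\mid Z=z]$. The density of $K_2$ with respect to $\gamma$ is $1+(\bar u(z)-\bar u(-z))/2$. Its $\chi^2$ divergence from $\gamma$ is thus at most $\mathbb Eu^2$, and (1) gives $W_2(K_2,\gamma)\lesssim1/q$.

*The means.* The repeated probe and the noise of the value calls are independent of $Z$. By (7) and Gaussian integration by parts,
$$\mathbb EK_2=\mathbb E[uZ]=-a\sqrt2\,\mathbb E\nabla_Z\Psi_1+O(\sqrt h/q).$$
By (S2), $\partial_Z\Xi_\lambda=\sqrt{h/2}\,(I+O(h))$. Insert this into (6), and use $\mathbb E\int\nabla U_t(\Xi_\lambda)\,d\omega_2=0$, to obtain
$$\sqrt{2/h}\;\mathbb E\nabla_Z\Psi_1=\mathbb E\int\nabla U_t(P_\lambda)\,d\omega_2+O\big(ht_j\rho+\Lambda t_j^2\rho+\|\Theta\|_2\big).$$
Since $ht_j=\eta^2$ and $\Lambda t_j^2\le\eta^2$, the error is $O(1/q)$ by (2) and Lemma 7. Adding $\mathbb EK_1$ and using $\omega_1+\omega_2=\delta_1-\delta_0$ completes the proof. ∎

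## C Accuracy of the Sampler

**Proof of Proposition 4.** Level $j$ has $1/h_j$ windows, so Proposition 3 gives the cost.

*Coupling.* Whenever a vector $K$ is generated, couple it optimally, given the past, with a standard Gaussian $\tilde K$ that is independent of the past. Replacing every $K$ by $\tilde K$ makes all inputs of the main chain independent standard Gaussians. Let $F_i$ and $F_i^*$ be the base and exact steps driven by these modified inputs. Define the exact chain by $x_0^*=x_0$ and $x^*_{i+1}=F_i^*(x_i^*)$.

By Gronwall's inequality, $\max_i|x_i^*|$ is at most a constant times the sum of $\sqrt d$ and the largest norm of the driving Brownian motion over a bounded time. So $\|x_i^*\|_2\lesssim\sqrt d$, and $\|x_i^*-\Pi x_i^*\|_2\le1/q$ for a suitable $R=O(\sqrt d)$.

For a level $j$ window that starts at step $i$, put $S=\sqrt{h_j}\,(K_1-\tilde K_1+K_2-\tilde K_2)/a$. Given the past, Proposition 3 yields
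$$\mathbb ES=-h_j\beta_j(\Pi x_i)+O(h_j/q),\qquad\mathbb E|S|^2\lesssim h_j/q^2.\tag{8}$$
At step $i$, the actual input shifts $M_\eta$, relative to the modified input, by a vector $s_i$. This vector is the sum of $S/n_j$ over the $k$ current windows. By (S2),
$$x_n-x_n^*=\sum_{i<n}\big[F_i(x_i^*)-F_i^*(x_i^*)\big]+\sum_{i<n}s_i+O\Big(\eta\sum_{i<n}\big(|x_i-x_i^*|+|s_i|\big)\Big).\tag{9}$$
Let $e_n=\max_{i\le n}\|x_i-x_i^*\|_2$. All errors below are in $L^2$. By (8), $\eta\sum_i|s_i|$ is $O(1/q)$.

*The first sum in (9).* By Proposition 2, it equals $\eta\sum_j\sum_{i<n}b_j(x_i^*)+O(1/q)$ plus a martingale. The martingale has size $O(\eta^{-1/2}\eta^2\rho)=O(q^{-2})$.

*The second sum in (9).* By (8), the centred parts of the vectors $S$ form, at each level, a martingale of size $O(1/q)$. An unfinished window also contributes $O(1/q)$.

Define $\beta_j^*$ like $\beta_j$, but with exact steps leading to $x_N$. Proposition 2 and (S2) show that $\beta_j$ is $O(1)$-Lipschitz and that
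$$|\beta_j(x)-\beta_j^*(x)|\lesssim n_j\eta^2\rho\,(1+|x|/\sqrt d)\lesssim q^{-1}(1+|x|/\sqrt d).$$
So the second sum equals $-\sum_j\sum_ih_j\beta_j^*(x_i^*)$, with $i$ ranging over the starts of completed level $j$ windows, up to an error $O(1/q+\eta\sum_{i<n}e_i)$.

*Cancellation.* Pair the window that starts at $i$ with the bias incurred in the next window:
$$\eta\sum_{l=i+n_j}^{i+2n_j-1}b_j(x_l^*)-h_j\beta_j^*(x_i^*).$$
This has mean zero given $x_0^*,\dots,x_i^*$, and has size $O(h_jt_j\rho)$. The even and the odd windows each form a martingale, so the total is $O(\sqrt{h_j}\,t_j\rho)=O(q^{-2})$. The unpaired terms at the two ends are no larger.

Thus $e_n\lesssim1/q+\eta\sum_{i<n}e_i$, and Gronwall's inequality gives $e_{1/\eta}\lesssim1/q$. ∎

**Proof of Theorem 1(i).**

*Wasserstein accuracy.* Choose $R_0=O(\sqrt d)$ so that projecting $\pi$ onto the ball of radius $R_0$ moves it by at most $1/q$ in $W_2$. Start at $0$, and project onto this ball before each block. Since $1/\eta$ exact steps at least halve the distance to $\pi$, a block turns distance $e$ into at most $e/2+O(1/q)$. After $O(\log d)$ blocks the distance is $O(1/q)$.

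*Total variation accuracy.* Put $U^{(0)}=U$. At stage $i$, sample from $e^{-U^{(i)}}$ as above and add a standard Gaussian vector, obtaining $Y_i$. If $U^{(i)}$ is admissible, then $Y_i$ is within $O(1/q)$ in total variation of its ideal law. Set
$$U^{(i+1)}(z)=U^{(i)}(Y_i+z/\sqrt2)+|z|^2/4.$$
If $Y_i$ has its ideal law and $z$ is drawn from $e^{-U^{(i+1)}}$, then $Y_i+z/\sqrt2$ has law proportional to $e^{-U^{(i)}}$, by Bayes' rule.

The new potential has Hessian between $I$ and $\kappa I$, and it can be evaluated with the same noise as $U$. Under the ideal law, $Y_i$ lies within $4\sqrt d$ of the mode of $U^{(i)}$ with probability $1-e^{-\Omega(d)}$. In that case $U^{(i+1)}$ is admissible.

After $n=\lceil3\log_2d\rceil$ such stages, $U^{(n)}(z)$ is the sum of $U(y+2^{-n/2}z)$, where $|y|\lesssim\sqrt d$, and a known quadratic. The quadratic has Hessian $(1-2^{-n})I$ and a minimiser of norm $O(\sqrt d)$. Draw $z$ from the Gaussian defined by this quadratic, and output $y+2^{-n/2}z$. By (1), this last draw has KL error $O(2^{-n}d)$. The overall total variation error is $O(q^{-1}\log d)$.

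*Simulating the calls.* For a gradient call, draw $Z_1,\dots,Z_n\sim\gamma$ and evaluate at the points $x\pm\sqrt tZ_i$, each with precision $p/(2n)$. Let $y_i$ be half the difference of the $i$th pair of evaluations, and return $\sum_iy_iZ_i/(n\sqrt t)$.

Given the $Z_i$, this vector is Gaussian with covariance $\hat\Sigma/(tp)$, where $\hat\Sigma=n^{-1}\sum_iZ_iZ_i^\top$ and $\mathbb E\|\hat\Sigma-I\|_F\lesssim d/\sqrt n$. Its conditional mean is an unbiased estimate of $\nabla U_t(x)$, with $L^2$ error $O(d(|x|+\sqrt d)/\sqrt n)$. By Pinsker's inequality, the call is simulated with total variation error
$$O\big(d(1+\sqrt p)(|x|+\sqrt d)/\sqrt n\big).$$
The same bound holds for a value call simulated by averaging $n$ evaluations of precision $p/n$ at the points $x+\sqrt tZ_i$.

The algorithm makes $O(\Delta^{-1}\log^2d)$ calls, which is at most $d^2$ for large $d$. Each has $p\le d$. In admissible stages, each is made at a point of $L^2$ norm $O(\sqrt d)$. Taking $n=d^9$ therefore adds total error $O(d^{-1/2})$, uses at most $d^{12}$ evaluations, and leaves the budget unchanged. ∎

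## D The Lower Bound

**Proof of Proposition 5.**

*Curvature.* A derivative of $f$ of order $i\le3$ in unit directions has variance $O(V(A/d)^i)$. For $i\le2$, index these derivatives by a point in the ball of radius $3\sqrt d$ and by $i$ unit vectors. In the normalised canonical metric, the index set has $\epsilon$-covering number at most $(Cd/\epsilon)^{3d}$. Dudley's bound and Gaussian concentration give, with probability $1-o(1)$,
$$\sup_{|x|\le3\sqrt d}\|\nabla^if(x)\|\lesssim\sqrt{VdL}\,(A/d)^{i/2},\qquad i=0,1,2.$$
Hence $|\nabla r|^2\lesssim VAL$ and $\|\nabla^2r\|\lesssim L^{-1/2}$ everywhere. Also $|w|^2=(1+o(1))A$ with probability $1-o(1)$.

Since $|\psi|\lesssim A$ and $A^2L/V=1/L$, the Hessian of $\varphi(r/V)\psi$ has norm at most
$$\frac{|w|^2}{10A}+O\Big(\frac{A^2L}V+\sqrt{\frac{A^2L}V}+\frac AV\Big)=\frac1{10}+o(1).$$
Both perturbations vanish near the origin, so $U\in\mathcal U_2$.

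*The gate is typically open.* Let $\gamma_0=\mathcal N(0,\frac23I)$ and $\pi_r\propto e^{-r}\gamma_0$. The integral of $e^{-f}$ against $\gamma_0$ over the shell $1/2\le|x|/\sqrt d\le2$ has mean $(1-o(1))e^{V/2}$. Its second moment is at most
$$e^V\big[\exp(Ve^{-A})+e^V\gamma_0^{\otimes2}(|x-y|^2\le d)\big]=(1+o(1))e^V.$$
So with probability $1-o(1)$ we have $\int e^{-r}d\gamma_0\ge e^{V/2}/2$. In that case $\pi_r(r>-V/4)\le2e^{-V/4}$.

*The tilt.* The mean $\mu$ of $\pi_r$ has norm at most $\sqrt d$ and is independent of $w$. Thus $|\langle w,\mu\rangle|\le A/100$ with probability $1-o(1)$. By the Cramér–Rao and Brascamp–Lieb inequalities, every linear tilt of $\pi_r$ has covariance between $I/2$ and $I$. Therefore
$$\log\int e^{-\langle w,x\rangle}d\pi_r\ge-\langle w,\mu\rangle+|w|^2/4\ge A/5.$$
Under the tilt by $e^{-\langle w,x\rangle}$, the variable $\langle w,x\rangle$ has mean of modulus at most $2A$ and variance at most $2A$. It therefore lies in $[-3A,3A]$ with probability at least $3/4$. Restricting to this event and to $r\le-V/4$ gives
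$$\int e^{-\varphi(r/V)\psi}\,d\pi_r\ge\tfrac34e^{A/5}-2e^{3A-V/4}\ge\tfrac12e^{A/5}.$$
Outside $E_w$ the integrand is at most $e^{A/10}$. Hence $\pi(E_w^c)\le2e^{-A/10}$. ∎

The next lemma is an instance of the method of mixtures [18].

**Lemma 8.** *Let $g$ be a finite or countable vector of independent standard Gaussians. Observe a bounded number of measurements $\langle g,a_i\rangle+\mathcal N(0,1/p_i)$, where $a_i\in\ell^2$ and $p_i\in(0,\infty]$ depend on earlier measurements and on independent randomness. The posterior is Gaussian, with mean $\hat g$ and covariance $\Sigma\preceq I$. Each measurement raises $\operatorname{tr}(I-\Sigma)$ by at most $\min\{1,p_i|\Sigma a_i|^2\}$. If $\operatorname{tr}(I-\Sigma)\le b$ at the end of every run, then*
$$\Pr(|\hat g|\ge s)\le e^{b/2-s^2/4}.$$

*Proof.* A measurement adds $\Sigma a_ia_i^\top\Sigma/(a_i^\top\Sigma a_i+1/p_i)$ to $C=I-\Sigma$, which gives the trace bound. The increment of $\hat g$ is conditionally a centred Gaussian with this same covariance. Hence $\mathbb E\exp(\langle\hat g,z\rangle-z^\top Cz/2)=1$ for every $z$. Averaging over a standard Gaussian $z$ gives
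$$\mathbb E\Big[\det(I+C)^{-1/2}\exp\big(\hat g^\top(I+C)^{-1}\hat g/2\big)\Big]=1.$$
Since $C\preceq I$ and $\operatorname{tr}C\le b$, we get $\mathbb Ee^{|\hat g|^2/4}\le e^{b/2}$. In infinite dimension, apply this to finitely many coordinates and pass to the limit. Markov's inequality finishes the proof. ∎

**Proof of Proposition 6.** Put $B=cA/L$, $n=\lceil cA\rceil$ and $\varrho^2=dL/A$. By splitting evaluations, we may assume that all $p_i\le1/d$.

For the analysis only, *mark* evaluation $i$ independently with probability $dp_i$. Call it *exposed* if $r(x_i)<-V/8$ and $x_i$ is farther than $\varrho$ from all earlier centres. An evaluation that is both marked and exposed makes $x_i$ a new *centre*. Let $\mathbf P$ be the joint law of $f$, $w$, the marks and the run.

*Step 1: few centres are found.* Let $\mathbf P_0$ be the corresponding law when the term $\varphi(r/V)\psi$ is deleted from the replies. Write $r(x)=\langle g,a(x)\rangle$ with $|a(x)|^2\le V$. Under $\mathbf P_0$, Lemma 8 applies with $b=VB$.

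Take any $n$ points at mutual distance more than $\varrho$. The average of $r$ over them has prior variance at most $V/n+V/d\le2V/n$. If this average is below $-V/8$, then $\langle g,e\rangle\le-2s$ for a unit vector $e$ determined by the points, where $s^2=Vn/512$. This requires either $|\hat g|\ge s$ or $\langle g-\hat g,e\rangle\le-s$.

Given the run and the marks, the second event has probability at most $e^{-s^2/2}$ for each set of $n$ marked evaluations. The expected number of such sets is at most $(dB)^n$. So the event $\mathcal E$ that $n$ centres are created satisfies
$$\mathbf P_0(\mathcal E)\le e^{VB/2-s^2/4}+(dB)^ne^{-s^2/2}=e^{-\Omega(Vn)},$$
where we used $n\ge BL$.

The mean replies under $\mathbf P$ and $\mathbf P_0$ differ by $O(A)$, so $\mathrm{KL}(\mathbf P\|\mathbf P_0)\lesssim BA^2$. The entropy inequality gives
$$\mathbf P(\mathcal E)\le\frac{\mathrm{KL}(\mathbf P\|\mathbf P_0)+\log2}{-\log\mathbf P_0(\mathcal E)}\lesssim\frac{BA^2+1}{Vn}=o(1).$$
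From now on, abort the run when the $n$th centre is created, and let the output be $0$.

*Step 2: a linear model.* Let $\mathbf Q$ be the law obtained by changing $\psi(x_i)$ in each reply. Replace it by $\langle w,x_i\rangle$ if $x_i$ is within $\varrho$ of an earlier centre, and by $0$ otherwise.

Apply Lemma 8 to $g=\sqrt{d/A}\,w$, counting $f$ and the marking variables as independent randomness. Include an exact measurement of $\langle g,z\rangle$ whenever a centre $z$ is created. Afterwards $\Sigma z=0$, so $|\Sigma x_i|\le\varrho$ for every $x_i$ within $\varrho$ of $z$. Each reply therefore raises the trace by at most $p_iA\varrho^2/d=p_iL$. We may take
$$b=n+BL\le3cA.$$

Let $x$ be any point with $|x|\le3\sqrt d$ that is determined by these measurements and independent randomness. If $|\langle w,x\rangle|\ge A/10$, then $|\langle g,x/|x|\rangle|\ge\sqrt A/30$. Splitting $g$ into $\hat g$ and $g-\hat g$ shows that, for a small enough absolute constant $c$,
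$$\mathbf Q\big(|\langle w,x\rangle|\ge A/10\big)\le e^{3cA/2-A/14400}+2e^{-A/7200}=e^{-\Omega(A)}.\tag{10}$$
In particular, the output lies in $E_w$ with $\mathbf Q$-probability $o(1)$.

*Step 3: the two models are close.* We have $\mathrm{KL}(\mathbf Q\|\mathbf P)=\frac12\mathbb E_{\mathbf Q}\sum_ip_i\epsilon_i^2$, where $\epsilon_i$ is the difference of the mean replies. It vanishes unless $r(x_i)<-V/8$, which forces $|x_i|\le3\sqrt d$.

An exposed evaluation has $|\epsilon_i|\lesssim A$ and creates a centre with conditional probability $dp_i$. The expected total precision of exposed evaluations is thus at most $n/d$. They contribute $O(A^2n/d)=o(1)$.

Every other evaluation with $r(x_i)<-V/8$ has
$$|\epsilon_i|\le6\sqrt d\,|w|\,\mathbf 1\{|\langle w,x_i\rangle|>3A\}.$$
Select at most one of these evaluations, choosing index $i$ with probability $p_i/B$, and apply (10) to the selected point. By the Cauchy–Schwarz inequality, their total contribution is $O(BdA)\,e^{-\Omega(A)}=o(1)$.

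By Pinsker's inequality, the aborted runs under $\mathbf P$ and $\mathbf Q$ are at total variation distance $o(1)$. Together with Steps 1 and 2, this shows that the original sampler outputs a point of $E_w$ with probability $o(1)$. ∎
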